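# Infinite mean settling time in network synchronization with an adaptive strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how long an adaptive coupling strength takes to synchronize chaotic oscillators. We consider classical Lorenz oscillators with identity inner coupling, whose common strength starts from zero and grows with the squared synchronization error. The graph may be any connected undirected graph, or any directed graph with a spanning tree whose slowest transverse eigenvalues are semisimple. Every solution synchronizes. Nevertheless, for every adaptation rate, every sufficiently small tolerance and Gaussian initial states, the error exceeds the tolerance at some time after $t$ with probability at least $K/t$. Hence the mean settling time is infinite, and the mean square error does not decay exponentially. The same lower bound is proved, for initial states and gains near a regular threshold point, for every $C^2$ autonomous adaptive law that stops on the synchronization manifold. This general result assumes identity inner coupling and a hyperbolicity and fluctuation condition on the node, which we verify for the Lorenz system. The dynamics is deterministic throughout.

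## 1 Introduction

The coupling needed to synchronize a chaotic network is rarely known in advance, so it is often found by adaptation. A network with adaptive gains $\theta\in R^d$ can be written as

$$\dot x_i=f(x_i)+\sum_{j\ne i}a_{ij}(\theta)(x_j-x_i),\qquad \dot\theta=\Psi(X,\theta),\qquad i=1,\dots,N, \tag{1}$$

where $N\ge2$, $x_i\in R^n$ and $X=(x_1,\dots,x_N)$. We assume that $f$, $a_{ij}$ and $\Psi$ are $C^2$, and that $\Psi=0$ whenever the error $e=(x_2-x_1,\dots,x_N-x_1)$ vanishes.

The basic example is the scheme of (Liu and Chen 2006), with identity inner coupling as in their simulations:

$$\dot x_i=f(x_i)+c(t)\sum_{j\ne i}a_{ij}(x_j-x_i),\qquad \dot c=\alpha Q(e),\qquad c(0)=0. \tag{2}$$

Here $\alpha>0$ and $Q$ is a positive definite quadratic form. Related laws have been given for drive-response pairs (Huang 2005), for pinning (Chen, Liu and Lu 2007), and with separate gains on the edges (Yu et al. 2012). The typical theorem says that $e(t)\to0$ and that the gains converge.

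To use such a scheme, one must also know when the error can be trusted to stay small. A large constant strength guarantees this after a time that is bounded on bounded sets of initial states. The appeal of (2) is that it can stop at a much smaller strength. What does this saving cost in time?

In this paper, it is shown that the cost can be infinite on average. For Lorenz networks (2) with a spanning tree, semisimple slowest eigenvalues and a sufficiently spread initial density, the last time at which the error exceeds a small tolerance has a tail of at least $K/t$ (Theorem 2). No choice of $\alpha$ or $Q$ prevents this. Under a chaos condition on the node, the same bound holds locally for every law (1) near a regular crossing of the master stability threshold (Theorem 1).

The following picture guides the proof. Near synchrony, $\log|e|$ resembles a random walk whose drift is the master stability function (Pecora and Carroll 1998). While the walk is low, the gain is frozen. It freezes within $t^{-1/2}$ below the threshold with probability of order $t^{-1/2}$. The walk then stays low for a time $t$ with probability of order $t^{-1/2}$, and afterwards it comes back.

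Several ideas in this picture are known. Power laws for quiet phases at a constant critical parameter are the signature of on-off intermittency (Heagy, Platt and Hammel 1994). Sweeping a parameter through an instability can produce power laws without tuning (Sornette 1994). Bubbling in a different adaptive scheme was studied in (Sorrentino et al. 2010). Power-law transients were reported for adaptive delayed-feedback control in (Saito and Konishi 2011). We know of no earlier rigorous heavy-tail result for (2). The difficulty is that the walk is generated by a deterministic flow with a singular attractor, and that the error acts back on both the gain and the synchronous motion.

The rest of the paper is arranged as follows. Section 2 contains definitions and two lemmas. In section 3, we treat general adaptive laws and then Lorenz networks. Examples are given in section 4, and conclusions in section 5.

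## 2 Preliminaries

We use the coordinates $(s,e,\theta)$, where $s=x_1$ and $e\in R^{N-1}\otimes R^n$. The flow of $f$ is $\phi_t$. The matrix $A(\theta)=(a_{ij}(\theta))$ is completed to have zero row sums, and $B(\theta)$ is the matrix it induces on the differences $x_i-x_1$. The largest real part of an eigenvalue of $B(\theta)$ is denoted by $-\lambda(\theta)$. The letters $C,\kappa,K$ denote positive constants that may change from line to line.

**Definition 1.** The *settling time* of a solution for the tolerance $\delta>0$ is $T_\delta=\sup\{t\ge0:|e(t)|\ge\delta\}$, with $\sup\emptyset=0$.

**Definition 2.** Let $I=[0,1]$ and let $D$ be a closed ball in $R^{n-2}$. We say that $f$ satisfies *Condition H* if there are

- a $C^{1+\epsilon}$ hypersurface $\Sigma$ transversal to $f$, with coordinates $(u,v)$ ranging over a neighborhood of $I\times D$,
- closed intervals $I_j\subset I$ with disjoint interiors and total length 1,
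- a $C^1$ function $\tau\ge1$ on each $I_j$,

such that on each $I_j\times D$
$$P(u,v):=\phi_{\tau(u)}(u,v)=(F(u),G(u,v))\in\Sigma .$$
These orbit segments are required to lie in one compact set. Moreover, with $\tau_j=\max_{I_j}\tau$ and some $\rho<1$:

1. $F$ maps each $I_j$ diffeomorphically onto $I$. On $I_j$ we have $|F'|\ge1/\rho$, $|\tau'|\le C|F'|$ and $\big|\log|F'(u)/F'(u')|\big|\le C|F(u)-F(u')|^\epsilon$.
2. $\|G_v\|\le\rho$ and $\|G_u\|\le C|F'|$, and the values of $G$ lie in a compact subset of the interior of $D$.
3. $\sum_j|I_j|\,\mathrm e^{\epsilon\tau_j}<\infty$ and $\operatorname{dist}(I_j,\partial I)\ge\mathrm e^{-C\tau_j}$.
4. Let $\nu$ be the absolutely continuous invariant probability of $F$, and let $\chi=\int\log|F'|\,d\nu\big/\int\tau\,d\nu$. The Birkhoff sums of $\log|F'|-\chi\tau$ are not uniformly bounded.

**Remark 1.** Items 1–3 describe a hyperbolic skew product of the kind used in (Araújo and Melbourne 2016), and $\chi>0$ is its Lyapunov exponent. Item 4 says that the expansion fluctuates. It holds if two periodic orbits of $P$ have different unstable Floquet exponents. Replacing $P$ by an iterate preserves both Condition H and $\chi$.

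**Definition 3.** A gain $\theta^*$ is a *regular threshold point* if

- $\lambda$ is Lipschitz near $\theta^*$,
- $\lambda-\chi$ takes both signs in every neighborhood of $\theta^*$,
- for $\theta$ near $\theta^*$ there are Euclidean norms $|\cdot|_\theta$, uniformly equivalent to the standard one, with $\|\mathrm e^{tB(\theta)}\|_\theta\le\mathrm e^{-\lambda(\theta)t}$ for $t\ge0$.

Until section 3.2, we assume Condition H and keep $\theta$ in a small closed ball around a regular threshold point $\theta^*$, on which $\lambda>0$. On the section $\{s\in\Sigma\}$ we write $w=(u,v,\theta)$ and $P(w)=(F(u),G(u,v),\theta)$.

**Lemma 1.** *Let $\beta_j=\mathrm e^{C\tau_j}$ with $C$ large. If $(u,v)\in I_j\times D$ and $|e|\le1/\beta_j$, the solution of (1) returns to the section at a time within $1/2$ of $\tau(u)$. Until then its error is at most $\beta_j|e|$. The return map $\hat P_j:(w,e)\mapsto(w',e')$ is $C^1$. With $M=\mathrm e^{\tau(u)B(\theta)}\otimes D\phi_{\tau(u)}$, it satisfies*

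$$|w'-P(w)|\le\beta_j|e|,\qquad |e'-Me|\le\beta_j|e|^2, \tag{3}$$

$$\|\partial_ww'-DP\|+\|\partial_ee'-M\|\le\beta_j|e|^\epsilon,\qquad\|\partial_ew'\|\le\beta_j,\qquad\|\partial_we'\|\le\beta_j|e|. \tag{4}$$

**Proof.** By Gronwall's inequality, the solution stays close to the synchronous one up to time $\tau_j+1$. The first two derivatives of the flow of (1) are bounded there by $\mathrm e^{C'\tau_j}$.

Near a given point, $\hat P_j$ is the flow for a fixed time, followed by the $C^{1+\epsilon}$ projection along orbits onto the section. Hence the derivatives of $\hat P_j$ and of the return time are bounded, and $\epsilon$-Hölder in $e$, with constants $\mathrm e^{C''\tau_j}$. Also $\hat P_j(w,0)=(P(w),0)$. This gives the estimates for $w'$.

The error component of the flow is $C^2$ and vanishes at $e=0$. So its derivatives in $t,s,\theta$ are $O(\mathrm e^{C'\tau_j}|e|)$. Its derivative in $e$ at $e=0$ is $\mathrm e^{tB(\theta)}\otimes D\phi_t$. The chain rule gives the estimates for $e'$. ∎

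For a word $\mathbf j=(j_0,\dots,j_{l-1})$, let $I_{\mathbf j}$ be the cylinder of points of $I$ with that itinerary under $F$. We regard $I$ with Lebesgue measure as a probability space, and let $\mathcal F_k$ be generated by the cylinders of length $k$. Given numbers $L$ and $\lambda$, define the *depth* and the *drift* by

$$Y_k=L-\sum_{i<k}\big(\log|F'|-\lambda\tau\big)(F^iu),\qquad\mu=(\chi-\lambda)\int\tau\,d\nu,$$

where $u$ is the midpoint of the cylinder of length $k$. By item 1, any other point of that cylinder changes $Y_k$ by at most $C$. The number $\mathrm e^{-Y_k}$ is the linear prediction for an error of initial size $\mathrm e^{-L}$.

**Lemma 2.** *After $P$ is replaced by an iterate, the following holds uniformly for $\lambda$ near $\chi$. There is a martingale $W_k$ with $W_0=0$ and*

$$|Y_k-(L+W_k-\mu k)|\le C. \tag{5}$$

*Its increments satisfy $|W_{k+1}-W_k|\le C\tau_{j_k}$ and have conditional variance in $[1,C]$. For $y\ge1$, $k\ge1$ and every stopping time $\sigma$, on $\{\sigma<\infty\}$,*

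$$\mathbb P(\tau_{j_\sigma}>y\mid\mathcal F_\sigma)\le C\mathrm e^{-\epsilon y},\qquad
\mathbb P\big(\min_{i\le k}W_{\sigma+i}-W_\sigma>-y\mid\mathcal F_\sigma\big)\le\frac{Cy}{\sqrt k}. \tag{6}$$

**Proof.** Given $\mathcal F_k$, the point $F^ku$ has a density whose logarithm is uniformly Hölder. With item 3, this gives the first bound in (6).

Put $\varphi=\log|F'|-\lambda\tau-\mu$, which has $\nu$-mean zero. The transfer operator of $F$ has a spectral gap on Hölder functions (see Aaronson and Denker 2001). So $|\mathbb E(\varphi\circ F^{k+i}\mid\mathcal F_k)|\le C\mathrm e^{-\kappa i}$. Therefore
$$W_k=\sum_{i\ge0}\big[\mathbb E(\varphi\circ F^i)-\mathbb E(\varphi\circ F^i\mid\mathcal F_k)\big]$$
is a martingale satisfying (5). The bound on its increments follows from $|\varphi|\le C\tau$.

The spectral gap also gives the usual decomposition $\varphi=\varphi_0+g\circ F-g$. Here $g$ is bounded, and the functions $\varphi_0\circ F^i$ are orthogonal in $L^2(\nu)$. For $\lambda=\chi$, item 4 forces $\varphi_0\ne0$. Hence the conditional variance of $W_{k+r}-W_k$ is at least 2 for some fixed $r$, and at least 1 for nearby $\lambda$. Replace $P$ by $P^r$.

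For the last bound, let $H(y)=y_++\sqrt{y_+}$. By Taylor's formula and the exponential tails, there is $y_0$ such that $H$ of the martingale has nonpositive drift on $[y_0,\infty)$. Enlarging $y_0$, the nonnegative function $4RH(y)-\min(y_+,2R)^2$ has drift at most $-1/2$ on $[y_0,R]$. So the martingale started at $y+y_0$ leaves $[y_0,R]$ upwards with probability at most $Cy/R$, and its mean exit time is at most $CyR$. Take $R=\sqrt k$ and use Markov's inequality. If $y+y_0>\sqrt k$, the bound is trivial. ∎

## 3 Main Results

### 3.1 General adaptive laws

We first count the words along which the predicted error makes a long excursion. Then we show that each such word is followed by a proportional volume of true solutions.

#### 3.1.1 Long excursions of the depth

Fix integers $L\ge L_1$, which will be the initial and final depths.

**Definition 4.** A word of length $l$ is *admissible* for $\lambda$, with turning index $m\le l$, if for all $k<l$

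$$Y_k\ge(L+k)^{1/6},\quad\tau_{j_k}\le(L+k)^{1/12}\qquad\text{when }k\le m, \tag{7}$$

$$Y_k\ge(L_1+l-k)^{1/6},\quad\tau_{j_k}\le(L_1+l-k)^{1/12}\qquad\text{when }k\ge m. \tag{8}$$

**Lemma 3.** *There is $\eta>0$ such that the following holds for all large $L_1$. For every cylinder $J$ and all large $L$, there is $K>0$ with these properties.*

*(i) If $m$ is large and $0\le\mu\le\eta/\sqrt m$, there is a family of admissible words with turning index $m$ and $Y_l\le L_1$, none a prefix of another. Their cylinders lie in $J$ and have total length at least $K/\sqrt m$.*

*(ii) If $\mu<0$ is close to zero and $l$ is large, the cylinders in $J$ of admissible words of length $l$ with $m=l$ have total length at least $K|\mu|$.*

**Proof.** We take $J=I$. For general $J$, the same argument is run conditionally from the end of its word. This changes the initial depth by a bounded amount, which is absorbed by taking $L$ large.

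*Descent.* Put
$$g_k=2(L^2+k)^{1/4}+\eta k/\sqrt m,\qquad Z_k=L+W_k-g_k.$$
Let $\Omega_k$ be the event that $Z_i>0$ for $i\le k$ and $\tau_{j_i}\le(L+i)^{1/12}$ for $i<k$. By (6), $\mathbb P(\Omega_k)\le CL(L^2+k)^{-1/2}$.

Discarding paths with $Z_{k+1}\le0$ can only increase the expectation of $Z_{k+1}$. Paths with too large a symbol are estimated by (6) and the Cauchy–Schwarz inequality. Thus
$$\mathbb E(Z_{k+1};\Omega_{k+1})\ge\mathbb E(Z_k;\Omega_k)-(g_{k+1}-g_k)\mathbb P(\Omega_k)-C(L+k)\,\mathrm e^{-\kappa(L+k)^{1/12}}.$$
Summing over $k<m$ gives
$$\mathbb E(Z_m;\Omega_m)\ge L-C\sqrt L-C\eta L\ge L/2$$
for small $\eta$ and large $L$. On the other hand,
$$\mathbb E(Z_m^2;\Omega_m)\le\mathbb E\big((L+W_m)^2;\Omega_m\big)\le L^2+C\sum_{k<m}\mathbb P(\Omega_k)\le L^2+CL\sqrt m.$$
The Cauchy–Schwarz inequality now yields

$$\mathbb P(\Omega_m)\ge K/\sqrt m. \tag{9}$$

If $\mu\le\eta/\sqrt m$, then by (5) all conditions in (7) hold on $\Omega_m$, except possibly the bound on $\tau_{j_m}$. That bound fails with conditional probability less than $1/4$.

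*Return.* Let $\mu\ge0$. For integers $h\ge L_1$ put $\sigma_h=\min\{k\ge m:Y_k\le h\}$. Call the steps $\sigma_{h+1}\le k<\sigma_h$ *phase $h$*. The phases with $h\ge Y_m$ are empty. A phase *fails* if it lasts more than $h^4$ steps or uses a symbol with $\tau_j>h^{1/24}$.

During phase $h$ we have $W_k-W_{\sigma_{h+1}}>-C$, by (5) and $\mu\ge0$. By (6), the conditional probability that some phase fails is at most
$$C\sum_{h\ge L_1}\big(h^{-2}+h^4\mathrm e^{-\epsilon h^{1/24}}\big)<1/4.$$
If no phase fails, stop the word at $l=\sigma_{L_1}<\infty$. For $k$ in phase $h$, put $\Delta=L_1+l-k$. Then $\Delta\le h+h^5\le h^6$, so $Y_k>h\ge\Delta^{1/6}$. Each step from $k$ on changes the depth by at most $Ch^{1/24}$, so $h\le Ch^{1/24}\Delta$. Hence $h\le\Delta^2$ and $\tau_{j_k}\le\Delta^{1/12}$. This is (8), and (i) follows from (9).

*Escape.* Let $\mu<0$, and apply (9) at the index $m'=\lceil C'/\mu^2\rceil$ with $C'\ge1$ large. By Doob's inequality on dyadic blocks,
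$$\mathbb P\big(|W_k-W_{m'}|>|\mu|k/2\text{ for some }k\ge m'\mid\mathcal F_{m'}\big)\le\frac{C}{\mu^2m'}<\frac14 .$$
On the rest of $\Omega_{m'}$, we have $Y_k\ge|\mu|k/2-C\ge\sqrt k/2-C\ge(L+k)^{1/6}$ for all $k\ge m'$, provided $|\mu|$ is small. The conditional probability that $\tau_{j_k}>(L+k)^{1/12}$ for some $k\ge m'$ is also less than $1/4$. So (7) holds for all $k$ with probability at least $K|\mu|$. This proves (ii). ∎

#### 3.1.2 From words to solutions

At a point of $\Sigma$, let $du$ be the covector that equals 1 on $\partial_u$ and vanishes on $\partial_v$ and $f$. By compactness there is $\kappa_0>0$ with the following property. At every point of $I\times D$ and for every complex unit row vector $\zeta$, the set of $e$ with $|e|\le1$ and $|(\zeta\otimes du)e|\ge2\kappa_0$ has volume at least $\kappa_0$.

The next lemma prescribes the gain at the turning index, where it is frozen, and controls the volume of the corresponding initial states.

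**Lemma 4.** *Let $L_1$ be large, $L\ge L_1$, and $\bar\theta$ near $\theta^*$. Let $\mathbf j$ be admissible for $\lambda=\lambda(\bar\theta)$, with length $l$ and turning index $m$. Let $y\in[\frac14,\frac34]$, $v_0\in D$ and $|e_0|\le\mathrm e^{-L}$. Then there is an orbit $(w_{k+1},e_{k+1})=\hat P_{j_k}(w_k,e_k)$ with these $v_0,e_0$, with $u_k$ in the interior of $I_{j_k}$ for $k<l$, and with*
$$u_l=y,\qquad\theta_m=\bar\theta,\qquad|\theta_0-\bar\theta|\le\mathrm e^{-L^{1/6}/3},\qquad|e_k|\le C\mathrm e^{-Y_k}.$$
*Along this orbit, with $v_0$ and $e_0$ held fixed,*

$$\Big|\det\frac{\partial(u_l,\theta_m)}{\partial(u_0,\theta_0)}\Big|\le\frac C{|I_{\mathbf j}|}. \tag{10}$$

*Suppose in addition that $|(\zeta\otimes du)e_0|\ge\kappa_0\mathrm e^{-L}$ on $I_{\mathbf j}\times\{v_0\}$, where $\zeta$ is a unit left eigenvector of $B(\bar\theta)$ whose eigenvalue has real part $-\lambda$. Then $|e_l|\ge\kappa\,\mathrm e^{-Y_l}$. The constants $C,\kappa$ do not depend on $L$, $L_1$, the word or the data.*

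**Proof.** Put $\Delta_k=L+k$ for $k<m$ and $\Delta_k=L_1+l-k$ for $k\ge m$, and let $r_k=\exp(-\Delta_k^{1/6})$. Call a quantity at step $k$ *negligible* if it is at most $C\mathrm e^{C\tau_{j_k}}r_k^\kappa$. Since $\tau_{j_k}\le\Delta_k^{1/12}$, each negligible quantity below is at most $\Delta_k^{-2}$ when $L_1$ is large. Note that $\sum_k\Delta_k^{-2}\le3/L_1$.

*Step 1: pseudo-orbits.* Let $\omega=(\omega_k)_{k<l}$ satisfy $|\omega_k|\le r_k^{1/2}$. Solve
$$w_{k+1}=P(w_k)+\omega_k,\qquad u_k\in I_{j_k},$$
with the prescribed $u_l$, $v_0$ and $\theta_m$.

The $u_k$ are found backwards through the inverse branches. This is possible, and gives interior points, because $u_{k+1}$ has distance at least $\exp(-C(\Delta_k+1)^{1/12})>r_k^{1/2}$ from $\partial I$ by item 3. The $v_k$ are found forwards and stay in $D$ by item 2. Summing from the index $m$ gives $|\theta_k-\bar\theta|\le r_k^{1/3}$.

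Let $\bar u_k$ be the true orbit of $F$ with the same word and endpoint. Then $|F(u_k)-F(\bar u_k)|\le\sum_{i\ge k}\rho^{i-k}|\omega_i|$, and the $\epsilon$-th powers of these numbers have a bounded sum. Put
$$\Lambda_k=|F'(u_k)|\,\mathrm e^{-\lambda\tau(u_k)},\qquad\Pi_k=\mathrm e^{-L}\prod_{i<k}\Lambda_i.$$
Item 1 gives, up to uniform factors,

$$\Pi_k\asymp\mathrm e^{-Y_k},\qquad\prod_{k<l}|F'(u_k)|\asymp|I_{\mathbf j}|^{-1}. \tag{11}$$

*Step 2: the error.* Differentiating the definition of $P$ gives
$$D\phi_\tau\partial_u=F'\partial_u+G_u\partial_v-\tau'f,\qquad D\phi_\tau\partial_v=G_v\partial_v,\qquad D\phi_\tau f=f.$$
Define $p_0=0$, $q_0=0$, $p_{k+1}=(G_u+G_vp_k)/F'$ and $q_{k+1}=(q_k-\tau')/F'$, with coefficients evaluated at $w_k$. These sequences are uniformly bounded.

At step $k$, use the frame $(\partial_u+p_k\partial_v+q_kf,\ \partial_v,\ f)$ of $R^n$. Let $\|\cdot\|_k$ be the tensor product of $|\cdot|_{\bar\theta}$ with the norm that makes this frame orthonormal. These norms are uniformly equivalent to the standard one. In these frames, $M$ equals
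$$M_k=\mathrm e^{\tau(u_k)B(\bar\theta)}\otimes\operatorname{diag}(F',G_v,1)$$
up to a negligible term, which comes from $\theta_k-\bar\theta$ and from the Hölder continuity of the frame. We have $\|M_k\|\le\Lambda_k$ and $\Lambda_k\ge\mathrm e^{-C\tau_{j_k}}$.

Let $e_{k+1}$ be the error component of $\hat P_{j_k}(w_k,e_k)$. As long as $|e_k|\le Cr_k$, (3) gives, in these frames,

$$\|e_{k+1}-M_ke_k\|_{k+1}\le\Delta_k^{-2}\Lambda_k\|e_k\|_k. \tag{12}$$

By induction, using (11) and admissibility, $\|e_k\|_k\le2\mathrm e^{L}\Pi_k\|e_0\|_0$ for all $k\le l$. Hence $|e_k|\le C\mathrm e^{-Y_k}$.

The matrix $M_k$ multiplies $|(\zeta\otimes du)e|$ by exactly $\Lambda_k$. Under the additional hypothesis, (12) therefore gives
$$|(\zeta\otimes du)e_l|/\Pi_l\ge\kappa_0-C/L_1\ge\kappa_0/2.$$

*Step 3: a true orbit.* Let $\omega_k'$ be the $w$-component of $\hat P_{j_k}(w_k,e_k)$ minus $P(w_k)$. By (3), $|\omega'_k|\le C\beta_{j_k}r_k\le r_k^{1/2}$. The continuous map $\omega\mapsto\omega'$ has a fixed point by Brouwer's theorem. This fixed point gives the required orbit.

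*Step 4: the Jacobian.* Measure tangent vectors at step $k$ by
$$|\delta u|^2+|\delta v-p_k\delta u|^2+|\delta\theta|^2+\|\delta e\|_k^2/b_k^2,$$
with scales $b_k$ to be chosen. In these coordinates $DP=\operatorname{diag}(F',G_v,\mathrm{Id})$. By (4), the diagonal blocks of $D\hat P_{j_k}$ are $DP$ and $M_kb_k/b_{k+1}$, up to negligible terms for both choices of scales below. The off-diagonal blocks are bounded by $C\beta_{j_k}b_k$ and $C\beta_{j_k}|e_k|/b_{k+1}$.

For $k\le m$, take $b_k=\Pi_k\exp(\frac12(L+k)^{1/6})$. For $k<m$, both off-diagonal blocks are then negligible, and $\|M_k\|b_k/b_{k+1}\le1$. So one singular value is at most $|F'|+C\Delta_k^{-2}$, and all the others are at most $1+C\Delta_k^{-2}$. The first $m$ steps therefore expand $(d+1)$-dimensional volume by at most $C\prod_{k<m}|F'(u_k)|$. If $m=l$, this and (11) prove (10).

If $m<l$, take $b_k=r_k^{1/2}$ for $m\le k\le l$. Both (7) and (8) hold at $k=m$, so the old scale there is at most $C$ times the new one. The change of norm thus costs a bounded factor. The off-diagonal blocks are again negligible, and $\|M_k\|b_k/b_{k+1}\le|F'|$ because $b_k$ increases and $\lambda>0$. Hence the differential of $u_l$, as a covector at step $m$, has norm at most $C\prod_{m\le k<l}|F'(u_k)|$.

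The differentials of the components of $\theta_m$ have norm 1. Evaluating the exterior product of these $d+1$ covectors on the images of $\partial_{u_0},\partial_{\theta_0}$, and using (11), gives (10). ∎

#### 3.1.3 Late bursts

**Theorem 1.** *Suppose that $f$ satisfies Condition H and that $\theta^*$ is a regular threshold point of (1). Then there is $\delta>0$ with the following property. For every $s_*\in I\times D$ and every neighborhood $U$ of $(s,e,\theta)=(s_*,0,\theta^*)$, there are a compact set $U_0\subset U\setminus\{e=0\}$ and $K>0$ such that:*

*(i) For all $t\ge1$, the initial states in $U_0$ whose solutions satisfy*
$$|e(t')|\le\exp(-t'^{\,1/7})\ \text{ for }0\le t'\le t,\qquad\text{and yet}\qquad T_\delta>t,$$
*have Lebesgue measure at least $K/t$.*

*(ii) For $0<x\le1$, the initial states in $U_0$ with $e(t)\to0$, $\theta(t)\to\theta_\infty$ and $\chi<\lambda(\theta_\infty)\le\chi+x$ have measure at least $Kx^2$.*

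**Proof.** Fix $L_1$ as in Lemmas 3 and 4, and put $\delta=\kappa\mathrm e^{-L_1}$, with $\kappa$ from Lemma 4.

Given $U$, choose a small cylinder $J$ and a small ball $D'\subset D$ with $J\times D'$ close to $s_*$. We require that $du$ on $J\times D'$ differs by less than $\kappa_0$ from its value $du_*$ at $s_*$. Choose a small ball $\Theta$ around $\theta^*$, and then $L$ large. For $\bar\theta\in\Theta$, $v_0\in D'$ and $I_{\mathbf j}\subset J$, the initial states given by Lemma 4 lie in a fixed compact subset of the interior of $U$.

Call $e_0$ *good* for $\bar\theta$ if $|e_0|\le\mathrm e^{-L}$ and $|(\zeta\otimes du_*)e_0|\ge2\kappa_0\mathrm e^{-L}$ for some eigenvector $\zeta$ as in Lemma 4. For each $\bar\theta$, the good vectors have volume at least $K$, and they are uniformly bounded away from zero.

The ball $\Theta$ contains two small balls on which $\lambda-\chi$ has opposite signs. Apply the Lipschitz bound along parallel segments joining them. For every interval $\mathcal I$ contained in a small neighborhood of $\chi$, this gives

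$$\operatorname{Leb}\{\bar\theta\in\Theta:\lambda(\bar\theta)\in\mathcal I\}\ge K|\mathcal I|. \tag{13}$$

(i) It suffices to treat large $t$. Put $m=\lceil2t+4\rceil$. Let $\Theta_m\subset\Theta$ be the set where $0\le\mu\le\eta/\sqrt m$, and let $\mathcal W(\bar\theta)$ be the family of Lemma 3(i). Membership in it is a Borel condition on $\bar\theta$.

Fix $v_0\in D'$ and $e_0$. For a word $\mathbf j$, let $\Theta_{\mathbf j}$ be the set of $\bar\theta\in\Theta_m$ such that $\mathbf j\in\mathcal W(\bar\theta)$ and $e_0$ is good for $\bar\theta$. Let $V_{\mathbf j}$ be the set of initial values $(u_0,\theta_0)$ of all fixed points in Step 3 of Lemma 4 with $(y,\bar\theta)\in[\frac14,\frac34]\times\Theta_{\mathbf j}$. The $C^1$ map $(u_0,\theta_0)\mapsto(u_l,\theta_m)$ sends $V_{\mathbf j}$ onto this product. By (10) and the area formula,
$$\operatorname{Leb}V_{\mathbf j}\ge\kappa|I_{\mathbf j}|\operatorname{Leb}\Theta_{\mathbf j}.$$

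The sets $V_{\mathbf j}$ are disjoint. Indeed, an initial state determines its symbols one after another, so of two words that it follows, one is a prefix of the other. It also determines $\theta_m$, so both words belong to the same family and must coincide.

Sum over $\mathbf j$ and integrate over $v_0$ and $e_0$. By Lemma 3(i) and (13), we obtain a subset of the section of measure at least
$$K\int_{\Theta_m}\sum_{\mathbf j\in\mathcal W(\bar\theta)}|I_{\mathbf j}|\,d\bar\theta\ge\frac K{\sqrt m}\cdot\frac1{\sqrt m}.$$

Each of these solutions has $|e_l|\ge\delta$ at a time not less than $m/2\ge t+2$. At a time $t'$ in step $k<m$, we have $t'\le2(L+k)^{13/12}$ and $|e(t')|\le\exp(-\frac12(L+k)^{1/6})$. For large $L$, this is at most $\exp(-t'^{\,1/7})$. Finally, let the set flow for a short fixed interval of time. By transversality, it sweeps out a volume at least $K/t$ inside a fixed compact set $U_0\subset U\setminus\{e=0\}$.

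(ii) It suffices to treat small $x$. Repeat the argument with $m=l$, with Lemma 3(ii), and with $\lambda(\bar\theta)\in[\chi+x/2,\chi+x]$. For every large $l$ we get a set of measure at least $Kx^2$ in a fixed compact part of the section. The points lying in infinitely many of these sets also have measure at least $Kx^2$. For them $|e(t)|\le\exp(-t^{1/7})$ for all $t$. So $\theta$ converges, and $\lambda(\theta_\infty)\in[\chi+x/2,\chi+x]$. Thicken this set by the flow as before. ∎

### 3.2 Lorenz networks with the strength starting from zero

Let $f$ be the classical Lorenz field
$$\dot x=10(y-x),\qquad\dot y=28x-y-xz,\qquad\dot z=xy-\tfrac83z.$$
Let $A$ have nonnegative off-diagonal entries and zero row sums. Assume that 0 is a simple eigenvalue, which means that the graph has a spanning tree. Let $-\lambda_A<0$ be the largest real part of the other eigenvalues, and assume that the eigenvalues with this real part are semisimple.

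By the real Jordan form, the induced matrix $B$ satisfies $\langle Bp,p\rangle\le-\lambda_A|p|^2$ for some inner product. We use this inner product in the proofs below. Thus $\lambda(c)=c\lambda_A$ for $c>0$, and the master stability threshold $c^*=\chi/\lambda_A$ is a regular threshold point.

It remains to verify Condition H and to show that the states in Theorem 1 are reached from $c(0)=0$.

**Lemma 5.** *The classical Lorenz field satisfies Condition H.*

**Proof.** We use the following known facts (Tucker 2002; Luzzatto, Melbourne and Paccaut 2005, section 2; Araújo, Melbourne and Varandas 2015, section 2; Araújo and Melbourne 2016, 2017).

- Near the attractor, the strong stable foliation is $C^{1+\epsilon}$, uniformly contracted and dominated. There is a $C^{1+\epsilon}$ cross-section made of its leaves.
- The return map acts on these leaves by a map $F_0$ of $[-1,1]\setminus\{0\}$ with two increasing $C^1$ branches. It satisfies $F_0(0^\mp)=\pm1$ and $F_0(1)\in(0,1)$. Every open interval has an iterate containing $(0,1)$.
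- With $\lambda_u=(\sqrt{1201}-11)/2$, the derivative and the return time satisfy
$$\log F_0'(u)=\Big(1-\frac8{3\lambda_u}\Big)\log\frac1{|u|}+O(1),\qquad\tau_0(u)=\frac1{\lambda_u}\log\frac1{|u|}+O(1).$$
- On a subinterval, which we identify with $I$, the map $F_0$ induces a map satisfying item 1, whose flow return time has an exponential moment.

After passing to an iterate and slightly lengthening the leaves, we have $\tau\ge1$, and contraction and domination give item 2.

To complete item 3, stop each $u$ at the first cylinder $Z$ containing it with $|Z|\le\operatorname{dist}(Z,\partial I)$. Use these cylinders as the new branches. Points needing more than $k$ steps lie within $2\rho^k$ of $\partial I$. So the new return time exceeds $t$ on a set of measure at most $4\rho^k+C^k\mathrm e^{-\epsilon t}$. This is exponentially small when $k$ is a small multiple of $t$. Also $|Z|\ge\mathrm e^{-C\max_Z\tau}$, and items 1 and 2 persist.

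Suppose that item 4 fails. We adapt an argument from (Luzzatto, Melbourne and Paccaut 2005). Let $S_k$ be the Birkhoff sums of $\log F_0'-\chi\tau_0$ under $F_0$. They are uniformly bounded at the inducing times. By the ergodic theorem, finitely many branches account for more than half of the iterates of a typical orbit. So there is $C'$ such that, for almost every $u\in I$, the set $\{k:|S_k(u)|\le C'\}$ has lower density greater than $1/2$.

Choose interior points $a,a'$ of $I$ with $F_0^p(a)=0$ and $F_0^q(a')=F_0(1)$. As $u\uparrow a$, we have $F_0^{p+2}(u)=F_0^q(u')$ with $u'\to a'$. The map $u\mapsto u'$ is a diffeomorphism, so both points can be taken typical. Two sets of lower density greater than $1/2$ intersect, so
$$|S_{p+2}(u)-S_q(u')|\le2C'.$$
All terms here stay bounded except possibly the term at $F_0^p(u)$. It equals $\lambda_u^{-1}(\lambda_u-\frac83-\chi)\log(1/|F_0^p(u)|)+O(1)$. Therefore $\chi=\lambda_u-\frac83$.

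Now take a fixed point of $P$. Since the sums are bounded, its periodic orbit has Floquet exponents $\chi$, $0$ and
$$-\tfrac{41}3-\chi=-\tfrac12\big(11+\sqrt{1201}\big).$$
We exclude this with a change of variables due to Leonov (see Leonov et al. 2016). Write the variational equation in the variables $(\delta x/h,\ \delta y-\delta x/6,\ \delta z)$, where $h^2=90/263$. The symmetric part of its matrix has diagonal $(-\frac{25}3,-\frac83,-\frac83)$. Its entries $(1,2)$, $(1,3)$ and $(2,3)$ are $\frac12(20/h-hz)$, $\frac12h(y+x/6)$ and $0$. Its smallest eigenvalue is $-\frac12(11+\sqrt V)$, where
$$V=1201-40z+h^2\big[z^2+(y+x/6)^2\big].$$
Averaging the derivatives of $x^2$, $z$ and $y^2+z^2$ over the orbit gives
$$\langle xy\rangle=\langle x^2\rangle=\tfrac83\langle z\rangle,\qquad\langle y^2+\tfrac83z^2\rangle=28\langle x^2\rangle.$$
Hence $\langle V\rangle\le1201-(15-29h^2)\langle x^2\rangle<1201$. By Jensen's inequality, every Floquet exponent is greater than $-\frac12(11+\sqrt{1201})$. This is a contradiction. ∎

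**Lemma 6.** *For every $\alpha>0$, there are $s_*\in I\times D$ and a neighborhood $U$ of $(s_*,0,c^*)$ such that every state in $U$ with $e\neq0$ lies on a solution of (2) starting from $c=0$.*

**Proof.** Reverse time. Write the state of node $i$ as $(x_i,y_i,z_i)$, and put $\xi_i=y_i+\mathrm i(z_i-28)$ and $\mathcal D\xi=\operatorname{Re}\xi+\frac83\mathrm i\operatorname{Im}\xi$. The reversed equations are
$$x_i'=10x_i-10\operatorname{Re}\xi_i-c(Ax)_i,\qquad\xi_i'=-\mathrm ix_i\xi_i+\mathcal D\xi_i+\tfrac{224}3\mathrm i-c(A\xi)_i.$$
The quadratic term does not change $|\xi_i|$, so no solution blows up while $c$ is bounded.

Let $\mathcal B$ be the set of states with $0<c\le c^*+1$ whose reversed solution never reaches $c=0$. On $\mathcal B$ we have $\int_0^\infty|e|^2dt\le C$, and the coupling terms are $O(|e|)$. Hence $|\xi_i|\le C\mathrm e^{8t/3}$, and each $\mathrm e^{-10t}x_i$ converges. Both statements hold uniformly on bounded subsets of $\mathcal B$. So $\gamma=\lim\mathrm e^{-10t}x_1$ is continuous on $\mathcal B$.

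*We claim that $\gamma\neq0$ implies $e=0$.* The differences $p=(x_i-x_1)_{i\ge2}$ and $q=(\xi_i-\xi_1)_{i\ge2}$ satisfy
$$p'=(10-cB)p-10\operatorname{Re}q,\qquad q'=(-\mathrm ix_1+\mathcal D-cB)q+O(\mathrm e^{8t/3}|p|).$$
For large $t$, we have $|x_1|\asymp\mathrm e^{10t}$ and $x_1'/x_1$ is bounded. The substitution $\tilde p=p-10\operatorname{Im}q/x_1$ removes the term $\operatorname{Re}q$ and gives
$$\tilde p'=(10-cB)\tilde p+O(\mathrm e^{-10t})\big(|q|+\mathrm e^{8t/3}|\tilde p|\big).$$
The linear parts expand $|\tilde p|$ and $|q|$ at rates at least 10 and 1. So for large $t$,
$$|\tilde p|'\ge-C\mathrm e^{-10t}|q|,\qquad|q|'\ge-C\mathrm e^{8t/3}|\tilde p|.$$
Both functions are square integrable, so we may integrate these inequalities from infinity. With $N(t)=\|q\|_{L^2(t,\infty)}$, we get first $|\tilde p(t)|\le C\mathrm e^{-10t}N(t)$ and then $|q(t)|\le C\mathrm e^{-22t/3}N(t)$. Thus $N(t)\le C\mathrm e^{-22t/3}N(t)$. Hence $q$ and $p$ vanish for large $t$, and by uniqueness for all $t$. This proves the claim.

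Synchronous states with $0<c\le c^*+1$ belong to $\mathcal B$, and on them $\gamma$ depends only on $s$. If $\gamma(s)=0$, the first equation gives $|x|\le C\mathrm e^{8t/3}$. So the reversed Lorenz flow carries any bounded part of $\{\gamma=0\}$ into a ball of volume $C\mathrm e^{8t}$. But this flow multiplies volume by $\mathrm e^{41t/3}$. Therefore $\{\gamma=0\}$ has measure zero.

This set is invariant under the flow, so it cannot contain $I\times D$. Choose $s_*\in I\times D$ with $\gamma(s_*)\ne0$. By continuity, $\gamma\ne0$ on $U\cap\mathcal B$ for a small neighborhood $U$. By the claim, $U\cap\mathcal B\subset\{e=0\}$. ∎

**Theorem 2.** *Consider (2) with classical Lorenz nodes. Suppose that the graph of $A$ has a spanning tree, and that the nonzero eigenvalues of $A$ with largest real part are semisimple. Let $\alpha>0$ and the positive definite form $Q$ be arbitrary. Then every solution has $e(t)\to0$ and $c(t)\to c_\infty<\infty$.*

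*Moreover, there are $\delta_0,R>0$ with the following property. If $X(0)$ has a probability density bounded away from zero on $\{|X|\le R\}$, then there is $K>0$ such that, for $0<\delta\le\delta_0$, $t\ge1$ and $0<x\le1$,*

$$\mathbb P(T_\delta>t)\ge\frac Kt,\qquad\int_t^\infty\mathbb E|e(t')|^2dt'\ge\frac Kt,\qquad\mathbb P(c^*<c_\infty\le c^*+x)\ge Kx^2. \tag{14}$$

*In particular, $\mathbb E\,T_\delta=\infty$, and $\mathbb E|e(t)|^2$ is not $o(t^{-2})$.*

**Proof.** The first statement is essentially that of (Liu and Chen 2006). We include the argument because the Lorenz field is not globally QUAD. Large balls centered at $(0,0,38)$ are forward invariant for $f$. The coupling points into the convex hull of the nodes, so all nodes stay in one such ball. There $\frac d{dt}|e|\le(C-c\lambda_A)|e|$. If $c$ ever exceeds $(C+1)/\lambda_A$, the error decays exponentially from then on. So $c$ and $\dot e$ are bounded, uniformly for bounded initial states. It follows that $e\in L^2$ and $e\to0$.

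Apply Theorem 1 to the neighborhood $U$ of Lemma 6, and let $\delta_0$ be the tolerance it provides. When $e\ne0$ we have $\dot c>0$. So the map $(X(0),t)\mapsto(X(t),c(t))$ is a diffeomorphism from $\{e\ne0\}\times(0,\infty)$ onto an open set. By Lemma 6, this open set contains the compact set $U_0$.

The preimage of $U_0$ is a compact subset of $\{|X|\le R\}\times(0,t_1]$ for some $R$ and $t_1$. Hence, for any Borel subset of $U_0$, the initial states whose solutions meet it have measure at least a fixed multiple of its volume. The first and third bounds in (14) now follow from Theorem 1.

Finally, if $|X(0)|\le R$ and $T_{\delta_0}>t$, the bound on $\dot e$ gives $\int_t^\infty|e|^2dt'\ge\kappa$. Taking expectations proves the second bound. ∎

**Remark 2.** It is asked in (Chen, Liu and Lu 2007) how small the coupling strength can be made. For the networks of Theorem 2, the third bound in (14) shows that for every $\alpha$, scheme (2) ends arbitrarily close to $c^*$ with positive probability. The long waits come from strengths that stall just on the other side of $c^*$.

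**Remark 3.** It matters that the law is autonomous. Following the idea of growing weights in (Ilchmann and Owens 1990), take $\dot c=\alpha(1+t)Q(e)$ and a bounded set of initial states. Until $c$ reaches $(C+1)/\lambda_A$, both $\frac d{dt}\log|e|$ and $\int_0^t(1+t')|e|^2dt'$ are bounded. This gives $|e(t)|^2\le C/(1+t)$, and afterwards exponential decay preserves the bound. So $T_\delta$ is uniformly bounded for this law.

## 4 Examples

In all the examples, the nodes are classical Lorenz oscillators and $\delta$ is sufficiently small.

### 4.1 One strength for the whole network

For irreducible $A$, the two laws in Theorems 1 and 2 of (Liu and Chen 2006), with identity inner coupling, have the form (2). If $A$ is diagonalizable, and in particular if it is symmetric, then $\mathbb E\,T_\delta=\infty$ for every nondegenerate Gaussian initial distribution. The same holds for the drive-response pair
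$$\dot x_1=f(x_1),\qquad\dot x_2=f(x_2)+c(x_1-x_2),\qquad\dot c=\alpha|x_1-x_2|^2,\qquad c(0)=0.$$

### 4.2 One strength for each edge

On a connected undirected graph, give each edge the weight $\theta_{ij}=\theta_{ji}$, with $\dot\theta_{ij}=\alpha|x_i-x_j|^2$. Then $\lambda(\theta)$ is the algebraic connectivity, which is Lipschitz and homogeneous of degree one. The distance to the synchronization line serves as the norm in Definition 3. So every ray of positive weights contains a regular threshold point.

By Theorem 1, $\mathbb P(T_\delta>t)\ge K/t$ for $t\ge1$ whenever the initial states and gains have a positive continuous joint density on $R^{3N}\times(0,\infty)^d$. Unlike in section 4.1, the initial gains here are random.

### 4.3 One strength for each node

Let $A(\theta)=\operatorname{diag}(\theta)A$, with $A$ symmetric and irreducible, and let $\dot\theta_i=\alpha|\sum_ja_{ij}(x_j-x_i)|^2$. For positive $\theta$, this matrix is self-adjoint for the inner product with weights $1/\theta_i$. The argument and the conclusion of section 4.2 therefore apply.

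## 5 Conclusions

In this paper, we have shown that convergence of every solution does not give an adaptive scheme a finite mean settling time. For the Lorenz networks of Theorem 2, the mean is infinite at every adaptation rate, because the strength can stall just below the synchronization threshold. Under Condition H, the same mechanism is present near every regular threshold point of every law of the form (1).

Only lower bounds are proved. We expect $1/t$ to be the true order of the tail, but we have no matching upper bound, and the proof gives no useful numerical values for $\delta_0$, $K$ or $R$. Nonscalar inner coupling is not covered, and we have not verified Condition H for the Chua, Chen or Rössler oscillators.
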